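# Size of Linear Programs Describing Tight Solutions of Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svensson and Vorobyov associated with a mean payoff game a polyhedron whose "tight" points solve the game. We study the number of linear constraints needed to describe the convex hull of these points. We consider complete bipartite games without 0-weight cycles, with $p$ MAX vertices and a fixed number $q\ge2$ of MIN vertices. The worst-case answer is $\Theta(p^{q-1})$, even if auxiliary variables and a small constant error (depending on $q$) are allowed. If MAX is the winner and only nonnegative combinations of slacks have to be minimized exactly, the worst-case size lies between $\Omega(p^{\lfloor (q-1)/2\rfloor})$ and $O(p^{\lfloor (q+1)/2\rfloor})$.

## 1 Introduction

This paper studies how far the linear programming description of *mean payoff games* (MPGs) due to Svensson and Vorobyov [16] can be strengthened. Their MPG-polyhedron has one inequality per edge, and its *tight* points yield winning strategies. It is a relaxation: they show that minimizing the total slack over it may miss every tight point. The object corresponding to the TSP-polytope, with which they contrast their polyhedron, is the convex hull of the tight solutions. To our knowledge, the size of linear programs for this hull has not been studied.

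The first question in [16] is whether solutions of a game can be described or approximated by linear constraints. We address two quantitative versions.

1. How many constraints are needed to describe, or to approximate, the convex hull of the tight solutions?
2. Do fewer suffice if we only want the correct optima for the target functions of [16], the nonnegative combinations of slacks?

We work with complete bipartite games without 0-weight cycles, having $p$ MAX vertices and $q\ge 2$ MIN vertices. A linear program may use auxiliary variables and may depend on the game in an arbitrary way.

For every fixed $q$ we settle the first question up to a constant factor. Listing the tight vertices of the MPG-polyhedron gives a description of size $O(p^{q-1})$. Theorem 2 shows that this is optimal, already for weights $O(p)$ and for approximations with a small constant error depending on $q$.

For the second question the exponent is roughly halved. For fixed $q$ and games won by MAX, size $O(p^{\lfloor (q+1)/2\rfloor})$ suffices (Theorem 3), and this is optimal up to a factor $O(p)$ (Theorem 4). We also record that for $p=q$ a known bound for stable sets yields size $2^{\Omega(p/\log p)}$, for infinitely many $p$.

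These are bounds on describing the solutions. The winner is obvious in all our examples, and strongly polynomial algorithms for MPGs have recently appeared; see [7] and the references there.

Lower bounds for programs with auxiliary variables go back to Yannakakis [17]. They are known for the TSP-polytope [9], matchings [15], stable sets [10], and constraint satisfaction [11]. Kwan, Sauermann, and Zhao [12] constructed polytopes with at most $N$ vertices and dimension $N^{o(1)}$ that need $N^{1-o(1)}$ inequalities. For fixed $q$ our hulls have dimension $O(N^{1/(q-1)})$ and need $\Omega(N)$.

The main obstacle to the exact exponent is that a game has only $p+q$ coordinates. A general function of two variables with $m$ values has $m^2$ parameters, so a direct simulation of binary constraints loses half of the exponent. We therefore prove a lower bound for sums of functions of *differences* of variables (Theorem 1), by combining spread sets with Fourier analysis on a torus. The upper bound for slacks rests on the connection between games and tropical polyhedra [1, 3].

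## 2 Preliminaries

### 2.1 Games and Tight Solutions

Throughout the paper a *game* $G$ is an MPG on a complete bipartite graph, with integer weights and no simple cycle of weight 0. The MAX vertices are $1,\dots,p$. The MIN vertices are $0,\dots,d$, where $d=q-1\ge1$. The MAX edge from $i$ to $j$ has weight $w_{ij}$, and the MIN edge from $j$ to $i$ has weight $w'_{ji}$.

The *MPG-polyhedron* $P(G)$ is given by
$$x_i\ge y_j+w_{ij},\qquad y_j\le x_i+w'_{ji},\qquad y_0=0 .$$
The last equation only removes the freedom to add a constant to all variables. A point of $P(G)$ is *tight for a player* if every vertex of that player has an outgoing edge whose constraint holds with equality. A player with a tight solution wins the game, and tight solutions always exist [16, Proposition 4 and Theorem 1]. Here MAX wins if the value is positive, and MIN wins if it is negative.

We write $T(G)$ for the closed convex hull of the tight solutions. A *slack objective* is a nonnegative combination of the differences $x_i-y_j$, plus a constant. The target functions of [16, Propositions 10 and 11] are of this kind.

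### 2.2 Relaxations and Their Size

A polyhedron has a description of *size* $R$ if it is an affine image of the feasible set of a linear system with $R$ inequalities. Variables and equations are not counted.

**Definition 1 (Relaxation).** *A relaxation of $G$ is a polyhedron $Q$ containing all tight solutions. It is*

1. *$\varepsilon$-accurate if every affine function with values in $[0,1]$ on the tight solutions is at least $-\varepsilon$ on $Q$;*
2. *slack-exact if every slack objective has the same minimum over $Q$ as over the tight solutions.* □

The hull $T(G)$ is 0-accurate and slack-exact. We use the following form of the argument of Yannakakis [17].

**Proposition 1.** *Let $Q$ have size $R$ and let $D\subseteq Q$ be finite and nonempty. There are $R+1$ nonnegative functions on $D$ such that every affine function that is nonnegative on $Q$ agrees on $D$ with a nonnegative combination of them.*

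*Proof.* Fix a preimage of each point of $D$ in the linear system. Take the slacks of the $R$ inequalities at these preimages, together with the constant 1, and apply Farkas' lemma. □

### 2.3 Games Defined by Maxima

All our examples come from one construction. Suppose we are given functions
$$\phi_i(y)=\max_{j\in J_i}\,(y_j+w_{ij}),\qquad 1\le i\le p,$$
with nonempty sets $J_i$ and integers $1\le w_{ij}\le L$. Give the remaining MAX edges weight $-qL$, and give all MIN edges weight 0. If fewer than $p$ functions are specified, repeat one of them.

**Proposition 2.** *The resulting game has no 0-weight simple cycles and is won by MAX. Its tight solutions are exactly the points $(\phi(y),y)$ with $y_0=0$ and*
$$\phi_i(y)\ge\max_j y_j\quad\text{for all } i. \tag{1}$$

*Proof.* A simple cycle has at most $q$ MAX edges. It is negative if it uses an edge of weight $-qL$, and positive otherwise. So MAX wins by avoiding those edges, and all tight solutions are tight for MAX.

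The MIN constraints say $x_i\ge\max_j y_j$. They make the constraints of the edges of weight $-qL$ strict. Tightness therefore means $x_i=\phi_i(y)$ for all $i$. □

## 3 Sums of Functions of Differences

This section contains the main argument and does not involve games.

**Definition 2 (Difference Sums).** *For $d\ge1$, let $\mathcal F_d$ be the set of functions $F:\mathbb Z^d\to[0,d^2]$ of the form*
$$F(t)=\sum_{0\le j<k\le d}f_{jk}(t_k-t_j),\qquad t_0=0,\quad f_{jk}:\mathbb Z\to\{-1,0,1\}.\qquad\square$$

We will choose a random $F\in\mathcal F_d$ that equals 1 at any given point with constant probability. We then show that, up to a bounded expected error, every set containing many of these points also contains proportionally many zeros of $F$.

The following constants depend only on $d$. Put $\eta=1/20$, $h=2d$, and $r=d(4h+1)$. Let $K$ be the least positive integer with $\cos^{2K}(\pi\eta)\le\frac13(2K+1)^{-d}$, and put
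$$\rho=\tfrac13(2K+1)^{-d},\quad \gamma=\rho^r,\quad C=2^r(\rho^2\gamma)^{-h},\quad \delta=(2\eta)^{dr},\quad \kappa_d=\frac{\gamma\delta}{4C(d^2+1)} .$$
Since $K=O(d\log 2d)$, we have $\log(1/\kappa_d)=O(d^4\log 2d)$.

### 3.1 A Random Difference Sum

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the distance to 0 in $\mathbb T$. Say that $u\in\mathbb T^r$ is *$\beta$-close* to $a\in\mathbb T^r$ if $\|u_l-a_l\|\le\beta$ for all but at most $h$ indices $l$.

Split $\{1,\dots,r\}$ into blocks $I_1,\dots,I_d$ of size $4h+1$. Let $a_j\in\mathbb T^r$ equal $1/2$ on $I_j$ and 0 elsewhere, and let $B_j$ be the set of points $2\eta$-close to $a_j$. For $u=(u_1,\dots,u_d)\in(\mathbb T^r)^d$ define
$$\Phi(u)=1-\sum_{j=1}^d[u_j\in B_j]+\sum_{1\le j<k\le d}[u_k-u_j\in B_k-B_j].$$
Brackets denote indicators, and $B_k-B_j$ is the set of differences. This is a clique inequality for the Boolean quadric polytope [14], with each product replaced by an upper bound depending only on a difference.

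Call $u$ a *$\beta$-root* if, for some $i$, the point $u_i$ is $\beta$-close to $a_i$ and every other $u_j$ is $\beta$-close to 0 or to $a_i$.

**Proposition 3.** *The function $\Phi$ has the following properties:*

1. *$0\le\Phi\le d^2$;*
2. *$\Phi(u)=1$ if every $u_j$ is $2\eta$-close to 0;*
3. *$\Phi(u)=0$ if $u$ is a $2\eta$-root.*

*Proof.* If $u_j\in B_j$ for exactly $n$ indices $j$, then $\Phi(u)\ge1-n+\binom n2=(n-1)(n-2)/2\ge0$. Also $\Phi\le1+\binom d2\le d^2$.

In cases 2 and 3 there is an $i$ such that each $u_j$ is $2\eta$-close to some $c_j\in\{0,a_i\}$. Suppose $u_k-u_j\in B_k-B_j$ with $j<k$. Then $c_k-c_j-a_k+a_j$ has at most $4h$ coordinates of norm greater than $8\eta<1/2$. But one of $j,k$ differs from $i$, and this vector equals $1/2$ on the whole block of that index. So the last sum in $\Phi$ vanishes.

Similarly, $u_j\in B_j$ if and only if $c_j=a_j$, because otherwise $c_j-a_j$ equals $1/2$ on $I_j$. This happens for no $j$ in case 2, and only for $j=i$ in case 3. □

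Choose $\theta\in\mathbb T^r$ and $\sigma\in(\mathbb T^r)^d$ uniformly and independently. For $t\in\mathbb Z^d$ write $t\theta=(t_1\theta,\dots,t_d\theta)$, and put
$$F(t)=\Phi(t\theta+\sigma). \tag{2}$$
Each indicator in (2) depends on a single difference $t_k-t_j$ with $0\le j<k$. Absorbing the constant 1 into $f_{01}$, we see that $F\in\mathcal F_d$.

Call $t$ *central* if all $dr$ coordinates of $t\theta+\sigma$ have norm at most $\eta$. Every $t$ is central with probability $\delta$, and in that case $F(t)=1$.

### 3.2 Spread Sets

The next notion is an affine version of the spread and dense families used in [4, 11].

**Definition 3 (Spread Set).** *A finite set $Y\subset\mathbb Z^d$ with $|Y|\ge2$ is $\lambda$-spread if every affine hyperplane contains either all of $Y$ or at most $|Y|/\lambda$ points of $Y$.* □

**Proposition 4.** *Every set $X\subset\mathbb Z^d$ of $n\ge2$ points has an $n^{1/d}$-spread subset.*

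*Proof.* Put $\lambda=n^{1/d}>1$. Take an affine subspace $A$ of least dimension $k\ge1$ with $|X\cap A|\ge\lambda^k$. One exists, since $\mathbb R^d$ qualifies. Let $Y=X\cap A$.

A hyperplane not containing $Y$ meets $A$ inside a subspace of dimension $k-1$. Such a subspace has at most $\lambda^{k-1}\le|Y|/\lambda$ points of $X$. This follows from minimality if $k\ge2$, and is trivial if $k=1$. □

A spread set may satisfy arbitrary linear equations, so its image in the torus need not be equidistributed. However, there is always a nonzero point of order two that is compatible with all these equations. This is the reason for the entries $1/2$ in $a_i$.

**Proposition 5.** *Let $Y$ be $\lambda$-spread and $t\in Y$. With probability at least $1-C\lambda^{-h}$, there are at least $\gamma|Y|$ points $t'\in Y$ for which $(t'-t)\theta$ is an $\eta$-root.*

*Proof.* Divide a nonzero vector of $Y-t$ by the greatest common divisor of its entries. Let $v$ be the result, and let $S\neq\emptyset$ be the set of positions where $v$ is odd. Fix $i\in S$.

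Call $\xi\in\mathbb Z^d$ *constant* if $\xi\cdot u=0$ for all $u\in Y-t$. For such $\xi$ we have $\xi\cdot v=0$, so $\xi\cdot\mathbf 1_S$ is even. Define targets $z^l\in\mathbb T^d$ by $z^l=\frac12\mathbf 1_S$ for $l\in I_i$, and $z^l=0$ otherwise. Then
$$\xi\cdot z^l=0\ \text{ in }\mathbb T\quad\text{for every constant }\xi\text{ and every }l. \tag{3}$$

Start with $U=Y-t$ and reveal $\theta_1,\dots,\theta_r$ in turn. At step $l$ let
$$U'=\{u\in U:\ \|u_j\theta_l-z^l_j\|\le\eta\ \text{ for all }j\}.$$
If $|U'|\ge\rho|U|$, replace $U$ by $U'$. Otherwise the step *fails* and $U$ is kept. At all times $|U|\ge\gamma|Y|$. If at most $h$ steps fail, then $u\theta$ is an $\eta$-root for every $u$ in the final set.

We bound the probability that step $l$ fails, given the earlier steps. Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$ and consider the function
$$g(z)=\prod_{j=1}^d\cos^{2K}(\pi z_j)=\sum_{\xi\in\mathbb Z^d}\hat g(\xi)\,\mathrm e(\xi\cdot z)$$
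on $\mathbb T^d$. By the binomial formula, the coefficients are nonnegative, their sum is 1, and $\hat g(0)\ge(2K+1)^{-d}=3\rho$. Moreover $g\le1$, and $g(z)\le\rho$ if some $\|z_j\|>\eta$. Hence, if the step fails, the average
$$\frac1{|U|}\sum_{u\in U}g(\theta_lu-z^l)=\sum_\xi\hat g(\xi)\,\mathrm e(-\xi\cdot z^l)\,E_\xi,\qquad E_\xi=\frac1{|U|}\sum_{u\in U}\mathrm e\big((\xi\cdot u)\theta_l\big),$$
is at most $2\rho$. By (3), the constant $\xi$ contribute at least $3\rho$. So on failure the other $\xi$ contribute at least $\rho$ in absolute value.

For a nonconstant $\xi$, the expectation of $|E_\xi|^2$ is the fraction of pairs $(u,u')\in U^2$ with $\xi\cdot u=\xi\cdot u'$. Since $Y$ is spread, this fraction is at most $|Y|/(\lambda|U|)\le1/(\gamma\lambda)$. By the triangle inequality, the total contribution of the nonconstant $\xi$ has $L^2$-norm at most $(\gamma\lambda)^{-1/2}$. By Markov's inequality, the step fails with conditional probability at most $1/(\rho^2\gamma\lambda)$.

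A union bound over the sets of $h$ steps shows that $h$ or more steps fail with probability at most $2^r(\rho^2\gamma\lambda)^{-h}=C\lambda^{-h}$. □

### 3.3 The Lower Bound

For the random function (2), put $\psi(t)=1$ if $t$ is central, $\psi(t)=-1/\gamma$ if $F(t)=0$, and $\psi(t)=0$ otherwise. Write $s^+=\max(s,0)$.

**Proposition 6.** *Every finite $X\subset\mathbb Z^d$ satisfies $\mathbb E\big(\sum_{t\in X}\psi(t)\big)^+\le2C$.*

*Proof.* Partition $X$ as follows. While $n\ge2$ points remain, remove an $n^{1/d}$-spread part $Y$. Call $t\in Y$ *bad* if the event of Proposition 5 does not occur. Since $h=2d$, this has probability at most $C/n^2$. If a single point remains at the end, make it a part and call it bad.

A part $Y$ removed from $n$ points has in expectation at most
$$\frac{C|Y|}{n^2}\le C\sum_{\nu=n-|Y|+1}^{n}\nu^{-2}$$
bad points. So the expected number of bad points in $X$ is at most $C\sum_{\nu\ge1}\nu^{-2}\le2C$.

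It now suffices to show that the sum of $\psi$ over a part $Y$ is at most the number of its bad points. This is clear if all central points of $Y$ are bad. Otherwise let $t\in Y$ be central and not bad. For at least $\gamma|Y|$ points $t'\in Y$, the point
$$t'\theta+\sigma=(t'-t)\theta+(t\theta+\sigma)$$
is a $2\eta$-root, and so $F(t')=0$. The sum of $\psi$ over $Y$ is then at most $|Y|-\gamma|Y|/\gamma=0$. □

We finish with the usual hyperplane separation argument; see [15].

**Theorem 1 (Difference Sums).** *Let $D\subset\mathbb Z^d$ be finite, and let $s_1,\dots,s_R$ be nonnegative functions on $D$. Suppose that for every $F\in\mathcal F_d$ some nonnegative combination of the $s_\nu$ differs from $F$ by at most $\kappa_d$ at every point of $D$. Then $R\ge\kappa_d|D|$.*

*Proof.* Discard zero functions and scale the others to have maximum 1. Each $s_\nu$ is then a convex combination of indicators of subsets of $D$. By Proposition 6 and convexity,
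$$\mathbb E\Big(\sum_{t\in D}\psi(t)s_\nu(t)\Big)^+\le2C .$$

Let $F$ be given by (2), and let $M=\sum_\nu\mu_\nu s_\nu$ be its approximation. Since $M\le d^2+1$, every $\mu_\nu$ is at most $d^2+1$. Let $N$ be the number of central points in $D$. We have $\sum_t\psi(t)F(t)=N$ and $|\psi|\le1/\gamma$. Therefore
$$N-\frac{\kappa_d|D|}{\gamma}\ \le\ \sum_{t\in D}\psi(t)M(t)\ \le\ (d^2+1)\sum_\nu\Big(\sum_{t\in D}\psi(t)s_\nu(t)\Big)^+ .$$
Take expectations of the two outer expressions. As $\mathbb EN=\delta|D|$ and $\kappa_d/\gamma\le\delta/2$, we obtain $\delta|D|/2\le2C(d^2+1)R$. This gives $R\ge\kappa_d|D|$. □

## 4 Describing All Tight Solutions

We begin with the description by enumeration.

**Proposition 7.** *If all weights of $G$ have absolute value at most $W$, then $T(G)$ is a polyhedron with a description of size at most*
$$\min\Big\{\tbinom{p+q-2}{q-1},\ (4W+1)^{q-1}\Big\}+p+q .$$

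*Proof.* Put $c_{ij}=\max(w_{ij},-w'_{ji})$. Then $P(G)$ is given by $x_i-y_j\ge c_{ij}$ and $y_0=0$. This is a dual transportation polyhedron, and such a polyhedron has at most $\binom{p+q-2}{q-1}$ vertices [6].

At a vertex, the pairs with $x_i-y_j=c_{ij}$ form a connected spanning graph. So the vertex is integral and is determined by $y$. If $(i,j)$ is such a pair, then $y_k-y_j\le c_{ij}-c_{ik}\le2W$ for all $k$. Hence $|y_j|\le 2W$ for all $j$, and there are at most $(4W+1)^{q-1}$ vertices.

Up to a common shift of all variables, the recession cone of $P(G)$ is generated by $p+q$ directions: increase one $x_i$, or decrease one $y_j$. The tight solutions form a union of faces of $P(G)$. So $T(G)$ is generated by some of the vertices and some of these directions. Use one nonnegative variable for each generator. □

Our main result is that, for fixed $q$, enumeration can be improved by at most a constant factor in the worst case.

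**Theorem 2 (Size of the Tight Hull).** *Let $q\ge2$, $d=q-1$, and $p,W\ge q^2$. There is a game with $p$ MAX vertices, $q$ MIN vertices, and absolute weights at most $W$, for which every $(\kappa_d/d^2)$-accurate relaxation has size at least*
$$\kappa_d\left(\frac{\min\{p,W\}}{q^2}\right)^{q-1}-1 .$$

*Proof.* Let $m=\lfloor\min\{p,W\}/q^2\rfloor$. Apply Proposition 2, with $L=2m$, to the functions
$$y_j+m\quad(0\le j\le d),\qquad m+\max(y_k,\ y_j+c)\quad(0\le j<k\le d,\ c\in\mathbb Z,\ |c|<m).$$
There are $q+\binom q2(2m-1)\le q^2m\le p$ of them, and the absolute weights are at most $2qm\le W$. Condition (1) says exactly that $|y_k-y_j|\le m$ for all $j,k$. In particular, every $t\in D=\{0,\dots,m\}^d$ gives a tight solution with $y=(0,t)$.

Let $F\in\mathcal F_d$, and let $\bar f_{jk}$ interpolate $f_{jk}$ linearly between consecutive integers. On $[-m,m]$, the function $\bar f_{jk}(s)$ is a linear combination of $1$, $s$, and the functions $\max(s,c)$ for integers $|c|<m$. On tight solutions, $\max(y_k-y_j,c)=x_i-y_j-m$ for the corresponding MAX vertex $i$. So there is an affine function $\Psi(x,y)$ that equals
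$$\sum_{j<k}\bar f_{jk}(y_k-y_j)$$
on all tight solutions. At the solution given by $t\in D$ its value is $F(t)$.

We must also control $\Psi$ at nonintegral tight solutions. Let $\tau$ be uniform in $[0,1)$. The integer $\lfloor y_k+\tau\rfloor-\lfloor y_j+\tau\rfloor$ is the floor or the ceiling of $y_k-y_j$, and its mean is $y_k-y_j$. Also $\lfloor y_0+\tau\rfloor=0$. Hence every tight solution satisfies
$$\Psi(x,y)=\int_0^1F\big(\lfloor y_1+\tau\rfloor,\dots,\lfloor y_d+\tau\rfloor\big)\,d\tau\ \in\ [0,d^2].$$

Let $Q$ be a $(\kappa_d/d^2)$-accurate relaxation of size $R$. Then $\Psi+\kappa_d\ge0$ on $Q$. By Proposition 1, there are $R+1$ nonnegative functions on $D$ whose nonnegative combinations include $F+\kappa_d$ for every $F\in\mathcal F_d$. Theorem 1 gives $R+1\ge\kappa_d(m+1)^d$. □

**Corollary 1.** *For every fixed $q\ge2$, the worst-case size of a smallest description of $T(G)$ is $\Theta(p^{q-1})$. The same holds for $\varepsilon$-accurate relaxations with $0\le\varepsilon\le\kappa_d/d^2$.* □

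*Remark 1.* For fixed $q$ and $W^{q-1}\ge p$, the two bounds also give the exact dependence on the weights, namely $\Theta(\min\{p,W\}^{q-1})$. If $q$ grows but $q\le(\log p)^{1/4}$, the estimate for $\kappa_d$ shows that the worst-case size with unrestricted weights is $p^{(1-o(1))(q-1)}$.

## 5 Minimizing Slacks over Tight Solutions

The functions $\Psi$ above have coefficients of both signs on the $x_i$, so they need not be slack objectives. The counterexample in [16, Section 6.1] shows that $P(G)$ need not be slack-exact. We now estimate the cost of repairing this. In this section $q$ is fixed and $\ell=\lfloor(q-1)/2\rfloor$.

### 5.1 A Smaller Program

We lift a tropical polyhedron to an ordered field, as in [2, 8]. Combining a lift with McMullen's upper bound theorem is an idea of Allamigeon, Gaubert, and Katz [3], who used it to count extreme points.

**Theorem 3.** *For fixed $q\ge2$, every game won by MAX has a slack-exact relaxation of size $O(p^{\ell+1})$.*

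*Proof.* Put $\phi_i(y)=\max_j(y_j+w_{ij})$ and
$$Z=\{y\in\mathbb R^q:\ \phi_i(y)\ge\max_j(y_j-w'_{ji})\ \text{ for all }i\}.$$
The tight solutions are the points $(\phi(y),y)$ with $y\in Z$ and $y_0=0$. We first write $Z$ as a union of $O(p^\ell)$ polyhedra of bounded size.

Let $\mathbb K$ be the real closed field of Hahn series, with real coefficients and exponents, in an infinitely large element $\omega$. Let $\deg$ denote the leading exponent, with $\deg0=-\infty$. On nonnegative elements, $\deg$ is monotone, takes sums to maxima, and takes products to sums. Consider the cone
$$\mathcal C=\Big\{Y\in\mathbb K^q_{\ge0}:\ q\sum_j\omega^{w_{ij}}Y_j\ge\sum_j\omega^{-w'_{ji}}Y_j\ \text{ for all }i\Big\}.$$
If $y\in Z$, then $(\omega^{y_j})_j\in\mathcal C$. Conversely, if $Y\in\mathcal C$ has positive entries, then $\deg Y\in Z$.

A polytope in $\mathbb R^d$ given by $n$ inequalities is a union of $O(n^{\lfloor d/2\rfloor})$ convex hulls of $d+1$ points. Indeed, a simple $d$-polytope with at most $n$ facets has $O(n^{\lfloor d/2\rfloor})$ vertices [13], and its barycentric subdivision has $d!$ simplices per vertex. The general case follows by relaxing the inequalities generically and passing to a convergent subsequence. For given $n$ and $d$ this is a first-order statement, so it also holds over $\mathbb K$.

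Apply it to the section $\sum_jY_j=1$ of $\mathcal C$. Then $\mathcal C$ is a union of $O(p^\ell)$ cones, each with $q$ generators $Y^1,\dots,Y^q$. Taking degrees, $Z$ is the union of the corresponding sets
$$\{y\in\mathbb R^q:\ \text{for some }\mu\in\mathbb R^q,\ \ y_j=\max_\nu(\mu_\nu+\deg Y_j^\nu)\ \text{ for all }j\}.$$
Here a zero coefficient of a generator is replaced by a sufficiently negative $\mu_\nu$. Specifying for each $j$ an index that attains the maximum splits such a set into at most $q^q$ polyhedra of size at most $q^2$.

To each of these polyhedra add the variables $x_i$, the constraints $x_i\ge y_j+w_{ij}$, and the equation $y_0=0$. We get $O(p^\ell)$ polyhedra of size $O(p)$, whose union contains all tight solutions. For each point $(x,y)$ of the union, $(\phi(y),y)$ is tight and $x\ge\phi(y)$. Slack objectives are nondecreasing in $x$, so the closed convex hull of the union is slack-exact.

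By Balas' theorem [5], the closed convex hull of nonempty polyhedra of sizes $R_1,R_2,\dots$ has a description of size $\sum_\nu(R_\nu+1)$. Here this is $O(p^{\ell+1})$. □

### 5.2 A Nearly Matching Lower Bound

On solutions tight for MAX, a slack objective is a convex function of $y$. To obtain nonconvex difference sums, we spend two MIN vertices on each variable and confine them above a concave staircase.

**Theorem 4.** *For fixed $q\ge3$ and all $p\ge2q^2$, there is a game won by MAX, with absolute weights $O(p^4)$, for which every slack-exact relaxation has size at least $\kappa_\ell\,(p/(2q^2))^\ell-1$.*

*Proof.* Put $m=\lfloor p/(2q^2)\rfloor$ and $H=\lceil8m^3\ell^2/\kappa_\ell\rceil$. Write $\bar y_j=y_{\ell+j}$ for $1\le j\le\ell$. If $q$ is even, one MIN vertex remains unused. For $s=0,\dots,m$ define the negative integers
$$A(s)=H(s-m)-1,\qquad B(s)=-Hs-s^2-1 .$$
Thus $A$ increases and $B$ decreases. The *corner* $y^t$, for $t\in D=\{0,\dots,m\}^\ell$, has $y_j=A(t_j)$ and $\bar y_j=B(t_j)$ for $1\le j\le\ell$. Its other coordinates are 0.

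**The game.** In Proposition 2 take the function $y_0+1$ and, for $1\le j\le\ell$, the functions
$$y_j-A(0),\qquad \bar y_j-B(m),\qquad \max\big(y_j-A(s+1),\ \bar y_j-B(s)\big)\quad(0\le s<m). \tag{4}$$
All of them are nonnegative at every corner.

Introduce rescaled coordinates
$$\alpha_j=\frac{y_j+Hm+1}{H},\qquad \beta_j=-\frac{\bar y_j+1}{H}\qquad(1\le j\le\ell),\qquad \alpha_0=\beta_0=0 .$$
At $y^t$ we have $\alpha_j=t_j$ and $\beta_j=t_j+t_j^2/H$. Since $y_0=0$, each of the forms $\alpha_k-\alpha_j$ and $\alpha_k+\beta_j$, for $0\le j<k\le\ell$, can be written as $\Lambda=(y_a-y_b+c)/H$ with an integer $c$. For each of these forms and each integer $|s|<2m$, add the function
$$M+\max(y_a+c,\ y_b+Hs). \tag{5}$$
The integer $M=O(Hm)$ is chosen so that all weights in (5) are positive and (5) is nonnegative at every corner.

The number of functions is $1+\ell(m+2)+\ell(\ell+1)(4m-1)\le2q^2m\le p$. The absolute weights are $O(Hm)=O(p^4)$. The largest coordinate of a corner is 0, so every corner satisfies (1) and gives a tight solution.

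Conversely, at any tight solution the functions (4) are at least $y_0=0$. Let $t_j$ be the largest $s$ with $y_j\ge A(s)$. Then (4) gives $\bar y_j\ge B(t_j)$. So every tight solution dominates some corner in the coordinates $y_1,\dots,y_{2\ell}$.

**The objectives.** Let $F\in\mathcal F_\ell$. Let $g_{jk}$ and $g$ interpolate $f_{jk}(s)+2s^2$ and $2s^2$, respectively, linearly between the integers of $[-2m,2m]$. Extend them to $\mathbb R$ with no further breakpoints. Since $|f_{jk}|\le1$, these functions are convex, and their slopes are at most $8m$ in absolute value. Define
$$\Psi(y)=\sum_{0\le j<k\le\ell}\Big(g_{jk}(\alpha_k-\alpha_j)+g(\alpha_k+\beta_j)+4H(\alpha_j-\beta_j)+4H(\alpha_k-\beta_k)\Big).$$
We check three properties.

First, $\Psi$ agrees with a slack objective on the tight solutions. By convexity, $\Psi$ is an affine function of $y_1,\dots,y_{2\ell}$ plus a nonnegative combination of terms $\max(\Lambda,s)$. By (5), each such term equals $(x_i-y_b-M)/H$ for some $i$. Each of $y_0,\dots,y_{2\ell}$ equals some $x_i$ minus a constant. So both $y_a-y_0$ and $y_0-y_a$ agree with slack objectives, which covers the affine part.

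Second, $\Psi$ approximates $F$ at the corners. At $y^t$ we have $H(\alpha_j-\beta_j)=-t_j^2$. Also
$$2(t_k-t_j)^2+2(t_k+t_j)^2-4t_j^2-4t_k^2=0 .$$
So the summand for $(j,k)$ equals
$$f_{jk}(t_k-t_j)+g(t_k+t_j+t_j^2/H)-g(t_k+t_j).$$
The last difference lies in $[0,8m^3/H]$, and there are at most $\ell^2$ summands. Hence
$$F(t)\le\Psi(y^t)\le F(t)+\kappa_\ell . \tag{6}$$

Third, $\Psi\ge0$ on all tight solutions. Since $4H\ge16m$, every summand is nondecreasing in the $\alpha$'s and nonincreasing in the $\beta$'s. So $\Psi$ is nondecreasing in $y_1,\dots,y_{2\ell}$. Every tight solution dominates a corner, where $\Psi\ge0$ by (6).

Consequently, the slack objective representing $\Psi$ is nonnegative on any slack-exact relaxation. If the relaxation has size $R$, then Proposition 1, inequality (6), and Theorem 1 give $R+1\ge\kappa_\ell(m+1)^\ell$. □

## 6 Balanced Games

The constant $\kappa_d$ is too small for the preceding lower bounds to be useful when $p=q$. In this case a short reduction makes known results available.

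**Proposition 8.** *Let $\Gamma$ be a graph with $n$ nodes and $m$ edges, and let $p>n+m$. There is a game with $q=p$ and absolute weights at most $2p$ such that any slack-exact relaxation of size $R$ yields a description of the stable set polytope of $\Gamma$ of size $R+2n$.*

*Proof.* Number the nodes $1,\dots,n$. Apply Proposition 2 to the functions $\phi_v=y_v+2$ for nodes $v$ and $1+\max(y_u,y_v)$ for edges $uv$.

By (1), every tight solution has $x_v\ge0$ for all nodes and $\max(x_u,x_v)\ge1$ for all edges. So $(x_v)_v$ dominates the indicator of a vertex cover. Conversely, every such indicator $\chi$ arises from a tight solution: take $y_v=\chi_v-2$ and set the other $y_j$ to 0.

For $a\ge0$, the function $\sum_va_v(x_v-y_0)$ is a slack objective. Its minimum over a slack-exact $Q$ is therefore the least weight of a vertex cover. Hence the projection of $Q$ to $(x_v)_v$ and the vertex cover polytope have the same sum with $\mathbb R^n_{\ge0}$. Supersets of covers are covers, so the vertex cover polytope equals
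$$\{z:\ \text{for some }(x,y)\in Q,\ \ x_v\le z_v\le1\ \text{ for all }v\}.$$
The map $z\mapsto\mathbf 1-z$ takes it to the stable set polytope. □

Göös, Jain, and Watson [10] constructed a family of $n$-node graphs of bounded degree whose stable set polytopes need size $2^{\Omega(n/\log n)}$.

**Corollary 2.** *For infinitely many $p$ there is a game with $q=p$ and absolute weights at most $2p$ for which every slack-exact relaxation, and in particular $T(G)$, needs size $2^{\Omega(p/\log p)}$.* □

*Remark 2.* The recent preprint [18, Appendix B] reports a linear exponent for graphs of bounded degree. With such a bound in place of [10], Proposition 8 gives $2^{\Omega(p)}$. The upper bound from Proposition 7 is $O(4^p)$.

## 7 Conclusions

For complete bipartite games with a fixed number $q$ of MIN vertices, the convex hull of tight solutions needs $\Theta(p^{q-1})$ inequalities in the worst case. Neither auxiliary variables nor a sufficiently small constant error save more than a constant factor over listing vertices. Restricting to slack objectives roughly halves the exponent when MAX wins.

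Three questions remain open. Theorems 3 and 4 differ by a factor of $p$. Theorem 3 does not cover games won by the player with few vertices. Finally, we do not know whether enumeration is close to optimal for $p=q$, that is, whether size $4^{p-o(p)}$ is necessary.
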